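\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}

\title{A Tight Exponent for Cost-Independent Linear Models of\\ Binary Input Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how far the linear input dependence model of Kaul and Rumpf can be strengthened as a relaxation of the binary input dependence model for interdependent networks. The relaxation may use an auxiliary network of unlimited size and arbitrary real coefficients, but it must be fixed before the nonnegative arc costs are known. Only its linear interdependencies are counted. An instance with $n$ arcs, finite capacities and $p$ binary interdependencies always has an exact relaxation with $O(n2^p)$ linear ones. We prove that the base $2$ is optimal, even if a large error is allowed. For every fixed $\epsilon\in(0,1/2]$ and all large $p$, there is an instance with at most $2^{\epsilon p}$ arcs on which every such relaxation with at most $2^{(1-\epsilon)p}$ linear interdependencies has integrality gap $\Omega(p/\log^3p)$. For exact relaxations we obtain the lower bound $2^{(1-\epsilon)p}$ on instances of size polynomial in $p$.
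\end{abstract}

\section{Introduction}
\label{sec:intro}

Infrastructure systems supply one another as well as the public. A pumping station, for instance, moves water only while it receives power, so an operator who decides which substations to energize also decides which households have water. Lee et al.~2007 \cite{lee} described this \textit{input dependence} with a network flow model in which a \textit{child} arc can be used only if the demand of its \textit{parent} is met in full. The resulting \textit{binary input dependence model} (BIDM) has one binary variable for each parent/child pair.

Kaul and Rumpf~2021 \cite{kr} introduced the \textit{linear input dependence model} (LIDM), a linear program (LP) that bounds each child's flow by a linear function of its parent's flow. They generalized network simplex to this model, with a cost per iteration that is linear in the size of the network and cubic in the number of interdependencies. They found the natural LIDM relaxation of the BIDM to be very accurate on random instances, and proposed substituting its objective value within larger models that solve the BIDM repeatedly. They also gave a small example on which this particular relaxation is arbitrarily bad.

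Limits on all possible relaxations are the subject of the theory of extended formulations begun by Yannakakis~1991 \cite{yannakakis}. Fiorini et al.~2015 \cite{fmptw} proved an exponential lower bound for quadratic optimization in $p$ binary variables, which Kaibel and Weltge~2015 \cite{kw} improved to $1.5^p$. G\"o\"os et al.~2018 \cite{gjw} obtained lower bounds from parity constraints. Chan et al.~2016 \cite{clrs} and Kothari et al.~2017 \cite{kmr} treated approximate relaxations, and Cevallos et al.~2018 \cite{cwz} treated mixed integer ones. Recent preprints give exponential bounds for linear and semidefinite formulations \cite{bounded,kl}. Closest to our setting, Fiorini and Pashkovich~2015 \cite{fp} bounded the size of formulations that consist of an uncapacitated network without side constraints. These works measure the size of the whole formulation.

\paragraph{Motivation and contributions}

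In the LIDM ordinary arcs are cheap and interdependencies are expensive. This suggests repairing the relaxation by enlarging the network freely while adding few interdependencies. We call any LIDM relaxation of a BIDM instance a \textit{surrogate}, provided that it is fixed before the nonnegative costs are chosen. Bounds on total size do not apply to surrogates, since a large capacitated network with no interdependencies can already express a set that has no small LP description (Observation~\ref{obs:free}).

Enumerating the $2^p$ binary patterns of an instance with $n$ arcs and finite capacities gives an exact surrogate with $O(n2^p)$ interdependencies. We prove that enumeration has the best possible exponent. For fixed $\epsilon\in(0,1/2]$ and large $p$:
\begin{itemize}
\item There is an instance with at most $2^{\epsilon p}$ arcs on which every surrogate with at most $2^{(1-\epsilon)p}$ interdependencies underestimates the optimum by a factor $\Omega(p/\log^3p)$ for some $0/1$ costs (Theorem~\ref{thm:gap}). Hence $2^{(1-\epsilon)p}n^{O(1)}$ interdependencies cannot guarantee any constant gap.
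\item There is an instance with $p^{O(1/\epsilon^3)}$ arcs on which every exact surrogate has more than $2^{(1-\epsilon)p}$ interdependencies (Theorem~\ref{thm:exact}).
\end{itemize}
Both results are unconditional. In both, dependence runs one way from a power network to a service network, and all parents are demand nodes, as in the \textsc{Structured-Type} trials of \cite{kr}.

The proofs first eliminate the auxiliary network, leaving one term for each \emph{pair} of nodes touched by costs or interdependencies. A matrix with $2^p$ rows has nonnegative rank at most $2^p$, so merely counting these terms cannot force more than $2^{p/2}$ such nodes. To reach $2^p$ we use the fact that the terms are differences of node potentials, which lets us replace the set of all pairs by a sparse graph without short cycles.

\paragraph{Structure of this paper}

Section~\ref{sec:model} defines surrogates and proves the upper bound. Section~\ref{sec:structure} describes the hard networks and the elimination step. Sections~\ref{sec:gap} and~\ref{sec:exact} prove the two lower bounds, and Section~\ref{sec:conclusion} lists the questions that remain.

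\section{Model Formulation and Motivation}
\label{sec:model}

This section makes precise what it means to replace binary interdependencies by linear ones. Both models start from the flows on a directed network with supplies $b$ and capacities $u$, which are the solutions of
\begin{equation}
\label{eqn:flow}
\sum_{j}x_{ij}-\sum_{j}x_{ji}=b_i\quad\text{for every node }i,\qquad 0\le x\le u.
\end{equation}
Both have a set of disjoint parent/child pairs of arcs $(ij,kl)$. For each pair they require
\begin{align*}
\text{BIDM:}\quad& x_{ij}=u_{ij}\ \text{ or }\ x_{kl}=0,\\
\text{LIDM:}\quad& x_{kl}\le\alpha_{ij}^{kl}x_{ij}+\beta_{ij}^{kl}.
\end{align*}

Consider a feasible BIDM instance with $n$ arcs, finite capacities, $p$ interdependencies and a set $C$ of \textit{priced} arcs. For $c\in\R_{\ge0}^C$, let $\opt(c)$ be its minimum cost when all other arcs cost zero.

Now take any feasible LIDM instance, on any finite network, with one \textit{designated} arc for each member of $C$. Let $\val(c)$ be its minimum cost when the designated arcs have costs $c$ and all others cost zero. We call it a \textit{surrogate} if $\val(c)\le\opt(c)$ for all $c\ge0$. It has \textit{gap at most $\rho$} if also $\opt(c)\le\rho\val(c)$ for all $c\ge0$, and it is \textit{exact} if this holds with $\rho=1$. We write $q$ for its number of interdependencies.

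The relaxation of \cite{kr} is a surrogate with $q=p$. It keeps the original network and imposes $x_{kl}\le(u_{kl}/u_{ij})x_{ij}$. We require one surrogate to serve all cost vectors because a model built for a single cost vector could simply store an optimal flow.

Our upper bound combines the disjunctive formulation of Balas~1998 \cite{balas} with an encoding of linear equations by flows in the manner of Itai~1978 \cite{itai}.

\begin{proposition}
\label{prop:upper}
Every feasible BIDM instance with finite capacities has an exact surrogate with $q=O(n2^p)$.
\end{proposition}

\begin{proof}
For each $y\in\{0,1\}^p$ introduce a scalar $\mu_y\ge0$ and a flow $x^y$ satisfying (\ref{eqn:flow}) with supplies $\mu_yb$ and capacities $\mu_yu$. Require the $h$th parent to be saturated in $x^y$ if $y_h=1$, and the $h$th child to be empty if $y_h=0$. Add the equations $\sum_y\mu_y=1$ and $x=\sum_yx^y$. The possible vectors $x$ form the convex hull of the BIDM solutions. After adding slack variables, this is a system of equations in nonnegative variables with $O(n2^p)$ nonzero coefficients.

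Represent each variable by the flow around its own uncapacitated directed cycle. Represent an equation $\sum_j\kappa_jx_j=\kappa_0$ by two new nodes with supplies $\kappa_0$ and $-\kappa_0$. For each $\kappa_j\ne0$, join them by an uncapacitated two-arc path, directed from the first node to the second if $\kappa_j>0$ and in reverse otherwise. Two interdependencies between these arcs and two unused arcs of the $j$th cycle force the path to carry exactly $|\kappa_j|x_j$. Finally, designate one arc on the cycle of each priced coordinate of $x$.
\end{proof}

Leaving the size of the network uncounted does add expressive power.

\begin{observation}
\label{obs:free}
For every $d$ there is a network without interdependencies such that any LP describing the possible flows on $d$ particular arcs has at least $2^d-1$ nonzero coefficients, even if it uses extra variables.
\end{observation}

To see this, let the $d$ arcs lead from a root to $d$ hubs. For each nonempty set $S$ of hubs add a node that receives arcs from $S$ and returns flow to the root through an arc of capacity $u_S$. All other capacities are infinite and all supplies are zero. The maximum flow into a set $A$ of hubs is $\sum_{S\cap A\ne\emptyset}u_S$, and these values determine the $u_S$ by inclusion--exclusion. They also lie in the field generated by the coefficients of the LP. It therefore suffices to choose the $u_S$ algebraically independent, as in Fiorini et al.~2012 \cite{frt}.

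\section{Problem Structure and Potentials}
\label{sec:structure}

Here we collect the ingredients common to both lower bounds. We write $[t]=\{1,\dots,t\}$ and $(y)_-=\max\{-y,0\}$, and $c'$ denotes the transpose of $c$. We will use the Moore bound in the following form (see \cite{althofer,pst}): for even $k$, an undirected multigraph on $N$ vertices with no cycle of length at most $k$ has at most $2N^{1+2/k}$ edges.

\subsection{Two-Layer Networks}
\label{subsec:networks}

An instance is specified by an even integer $s$, an integer $t$ with $st\le p$, and nonempty sets $T_1,\dots,T_R\subseteq[t]$.

The \textit{power layer} consists of $t$ blocks. Each block has a generator with supply $s/2$, a sink with demand $s/2$, and $s$ substations. Each substation has a unit-capacity arc from the generator and a unit-capacity arc to the sink. The latter is a parent arc, and its saturation means that the substation's unit demand is met. A \textit{choice} for a block is a set of $s/2$ of its substations. A \textit{plan} $a=(a_1,\dots,a_t)$ consists of one choice for each block.

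The \textit{service layer} has a source, one hub for each substation, and a set of customers with unit demand. There is one customer $(r,\tau)$ for each $r\in[R]$ and each tuple $\tau=(\tau_i)_{i\in T_r}$ of choices for the blocks in $T_r$. The source supplies the total demand. There are three kinds of arcs:
\begin{itemize}
\item An arc from the source to each hub, with capacity equal to the total demand. It is the child of the parent arc of the corresponding substation.
\item A unit-capacity arc to customer $(r,\tau)$ from the hub of every substation that lies in a block $i\in T_r$ but not in $\tau_i$.
\item A unit-capacity \textit{shortfall arc} from the source to each customer. These are the priced arcs.
\end{itemize}
We add $p-st$ interdependent pairs of isolated arcs, so that there are exactly $p$ interdependencies.

A plan $a$ \textit{matches} $(r,\tau)$ if $a_i=\tau_i$ for all $i\in T_r$. Let $z^a\in\{0,1\}^C$ indicate the customers that it matches. There are exactly $R$ of them.

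\begin{observation}
\label{obs:opt}
For all $c\ge0$ we have $\opt(c)=\min_a c'z^a$.
\end{observation}

Indeed, a feasible flow saturates at most $s/2$ parents in each block, so the powered substations are contained in some plan $a$. A customer matched by $a$ has no open hub and must use its shortfall arc. Conversely, suppose that exactly the substations of $a$ are powered. An unmatched customer has $a_i\ne\tau_i$ for some $i\in T_r$, and can be served through a hub in $a_i\setminus\tau_i$.

Fix a \textit{reference plan} $o$. Call a choice \textit{ordinary} if it does not occur in $o$, and call a plan ordinary if all its choices are. Each block has $\binom{s}{s/2}-1\ge2^s/(2s)$ ordinary choices. Both applications will have $s\to\infty$ and $st=p-o(p)$, so there are $2^{p-o(p)}$ ordinary plans.

\subsection{Eliminating the Independent Arcs}

We next extract from a surrogate an object whose size does not depend on the surrogate's network.

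\begin{lemma}
\label{lemma:paths}
Consider a surrogate with $q$ interdependencies for a two-layer network with $n$ arcs. There exist a set $W$ of $N\le4n+7q+1$ points, a function $w_c:W\to\R$ for each $c\ge0$, and a weight $\lambda^a_f\ge0$ for each plan $a$ and each ordered pair $f=(f_1,f_2)$ of distinct points, with the following property. Writing $g_f(c)=w_c(f_2)-w_c(f_1)$, we have for all $a$ and $c$
\begin{align}
\label{eqn:sum} \sum_f\lambda_f^a\,g_f(c)&=c'z^a-c'z^o,\\
\label{eqn:neg} \sum_f\lambda_f^a\,(g_f(c))_-&\le c'z^o-\val(c).
\end{align}
\end{lemma}

\begin{proof}
For each plan $a$, the surrogate has a feasible flow whose designated part is at most $z^a$. Otherwise $z^a$ would lie outside the polyhedron of vectors dominating a designated part. A separating hyperplane would then give $c\ge0$ with $\val(c)>c'z^a\ge\opt(c)$.

Write the interdependencies as equations with slack variables. For each priced arc $e$, also add a nonnegative \textit{surplus} variable of cost $c_e$ that appears in no equation. This does not change $\val$. For every plan $a$ we can now fix a feasible point $x^a$ whose cost equals $c'z^a$ for all $c$.

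Given $c$, fix an optimal point $x^*$ and an optimal dual solution, with node potentials $\pi$ and reduced costs $\bar c$. The difference in cost between any two feasible points can be computed with $\bar c$. Complementary slackness gives $\bar c_e(x_e-x_e^*)\ge0$ for every variable $e$ and every feasible $x$. Put $\Delta=x^a-x^o$. Then $\bar c_e\Delta_e\ge-\bar c_e(x^o_e-x^*_e)$, and hence
\begin{equation}
\label{eqn:reduced}
\sum_e\bar c_e\Delta_e=c'z^a-c'z^o,\qquad
\sum_e(\bar c_e\Delta_e)_-\le c'z^o-\val(c).
\end{equation}

Call an arc \textit{plain} if it is neither designated nor interdependent. Call the remaining variables \textit{special}, and call the endpoints of special arcs \textit{terminals}. There are at most $2n+3q$ special variables and at most $2n+4q$ terminals. Let $W$ consist of these and one further point $\bot$. Let $w_c$ equal $\pi$ on terminals, $\bar c$ on special variables, and $0$ at $\bot$.

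For a special variable $e$, put weight $|\Delta_e|$ on $(\bot,e)$ if $\Delta_e\ge0$ and on $(e,\bot)$ otherwise. This reproduces its term in both sums of (\ref{eqn:reduced}).

A plain arc $ij$ has reduced cost $\pi_j-\pi_i$. Reverse the plain arcs on which $\Delta$ is negative. The values $|\Delta_e|$ then form a flow on the plain arcs that is conserved at every nonterminal. Decompose it into directed cycles and directed paths between terminals, and let $\lambda^a_{(i,j)}$ be the amount on paths from $i$ to $j$. This does not depend on $c$. Potential differences sum to zero around a cycle and to $\pi_j-\pi_i$ along a path from $i$ to $j$, which gives (\ref{eqn:sum}). The negative part of a sum is at most the sum of the negative parts, which gives (\ref{eqn:neg}).
\end{proof}

\section{Approximate Surrogates}
\label{sec:gap}

We now prove the main lower bound. Costs will count the violated equations in an unsatisfiable parity system, as in \cite{gjw}. We show that for some plan each potential difference is sensitive to only a bounded number of these equations. The use of hypercontractivity to isolate a few influential coordinates follows the approach of \cite{clrs}.

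Fix $\epsilon\in(0,1/2]$, put $\gamma=\epsilon/5$, and fix an even integer $k\ge2/\gamma^2$. Throughout the section $p$ is sufficiently large in terms of these constants. Set
\[
t=\lceil(k+1)\ln p\rceil,\qquad s=2\Big\lfloor\frac{p}{2t}\Big\rfloor,\qquad
R=\Big\lfloor\frac{\gamma p}{t^2\log_2(32p)}\Big\rfloor,\qquad D=tR.
\]
Thus $R=\Theta(p/\log^3p)$.

\subsection{The Instance and its Costs}

We begin by selecting the sets of blocks on which the customers depend.

\begin{lemma}
\label{lemma:sets}
There are sets $T_1,\dots,T_R\subseteq[t]$ such that
\begin{enumerate}
\item[(a)] $1\le|T_r|\le2\gamma t$ for all $r$;
\item[(b)] every two blocks lie in a common $T_r$;
\item[(c)] every set of at least $\gamma t$ blocks is disjoint from fewer than $k$ of the $T_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put each block in each $T_r$ independently with probability $\gamma$. By the Chernoff bound, (a) fails with probability at most $2R\exp(-\gamma t/3)\le2/p$. Property (b) fails with probability at most $t^2(1-\gamma^2)^R=o(1)$. Property (c) fails with probability at most $2^tR^k\exp(-k\gamma^2t)\le p^k\exp(-t)\le1/p$.
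\end{proof}

Take the two-layer network defined by these sets. It has at most $R2^{2\gamma p}$ customers, each with at most $p+1$ arcs, so $n\le2^{\epsilon p}$.

For $v\in\F_2^R$ let $|v|$ be its number of ones, and call $v$ odd or even according to the parity of $|v|$. Let $\mathbf 1_r$ be the $r$th unit vector. Let $Z_i$ consist of the vectors supported on $\{r:i\in T_r\}$ that are odd if $i=1$ and even if $i>1$. This is a nonempty affine space.

A \textit{labeling} $\xi$ assigns a vector in $Z_i$ to each choice of each block $i$. We always give $o_1$ the same unit vector from $Z_1$, and give $o_2,\dots,o_t$ the zero vector. The ordinary choices receive independent uniformly random labels. Each of these is generated by at most $R$ uniform bits, which we say that the choice \textit{owns}.

Let $c_\xi$ give customer $(r,\tau)$ the cost $0$ or $1$ equal to the $r$th coordinate of $\sum_{i\in T_r}\xi(\tau_i)$. For a plan $a$, put $v(a,\xi)=\sum_{i=1}^t\xi(a_i)$. Then $c_\xi'z^a=|v(a,\xi)|$. The vector $v(a,\xi)$ is always odd, and $v(o,\xi)$ is a unit vector. Hence
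\[
\opt(c_\xi)=c_\xi'z^o=1.
\]

The labels of a plan outside a set of blocks reveal nothing about the equations that involve those blocks.

\begin{lemma}
\label{lemma:local}
Let $a$ be an ordinary plan and let $J\subseteq[t]$. Suppose that two odd vectors $v$ and $\tilde v$ agree at every $r$ with $T_r\cap J=\emptyset$. Then the events $v(a,\xi)=v$ and $v(a,\xi)=\tilde v$ have the same positive probability, and they induce the same distribution of $(\xi(a_i))_{i\notin J}$.
\end{lemma}

\begin{proof}
The even vector $v+\tilde v$ is a sum of terms $\mathbf 1_{r_1}+\mathbf 1_{r_2}$ for which there are blocks $i_1\in T_{r_1}\cap J$ and $i_2\in T_{r_2}\cap J$. For each term, use Lemma~\ref{lemma:sets}(b) to find $r$ with $i_1,i_2\in T_r$. Add $\mathbf 1_{r_1}+\mathbf 1_r$ to the label of $a_{i_1}$, and add $\mathbf 1_r+\mathbf 1_{r_2}$ to the label of $a_{i_2}$. Together these additions form a bijection of the labelings that carries one event to the other and changes no label outside the blocks of $J$. Taking $J=[t]$ shows that all odd vectors are equally likely, so the probabilities are positive.
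\end{proof}

\subsection{Choosing a Plan}

Fix a surrogate with $q\le2^{(1-\epsilon)p}$ and apply Lemma~\ref{lemma:paths}. Then $N\le12\cdot2^{(1-5\gamma)p}\le2^p$. Regard $g_f=g_f(c_\xi)$ as a function of the random bits, and let $\nu=\min_\xi\val(c_\xi)\ge0$. For every plan $a$ and labeling $\xi$ we have
\begin{equation}
\label{eqn:parity}
\sum_f\lambda^a_fg_f=|v(a,\xi)|-1,\qquad \sum_f\lambda_f^a(g_f)_-\le1-\nu.
\end{equation}
Our aim is to show that $\nu$ is small. The following lemma is the main step.

\begin{lemma}
\label{lemma:junta}
There exist an ordinary plan $a$ and functions $h_f:\F_2^R\to\R$, each depending on at most $k^2$ coordinates, such that for every odd $v$
\[
\sum_f\lambda_f^a\,\Big|\E\big[g_f\mid v(a,\xi)=v\big]-h_f(v)\Big|\le\eta:=4k(R+1)2^{-D}.
\]
\end{lemma}

\begin{proof}
Put $\omega=1+1/p$ and $\|g\|=(\E|g|^\omega)^{1/\omega}$. By (\ref{eqn:parity}), we have $\sum_f\lambda_f^a|g_f|\le R+1$ for every labeling. There are at most $N^2$ pairs, so H\"older's inequality gives, for every plan $a$,
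\begin{equation}
\label{eqn:holder}
\sum_f\lambda_f^a\|g_f\|\le N^{2/(p+1)}\Big(\E\sum_f|\lambda_f^ag_f|^\omega\Big)^{1/\omega}\le4(R+1).
\end{equation}

\textit{A sparse set of pairs.} We use a form of the greedy spanner construction of \cite{althofer}. Scan the unordered pairs of $W$ in nondecreasing order of $\|g_f\|$. Keep a pair unless its ends are already joined by a path of at most $k$ kept pairs. The kept graph has no cycle of length at most $k$, so it has at most $2N^{1+2/k}\le2N2^{\gamma p}$ edges. Potential differences add along paths. Hence every $g_f$ is a signed sum of at most $k$ functions belonging to kept pairs, each of norm at most $\|g_f\|$.

\textit{Influential choices.} Let $g$ belong to a kept pair. Write its Fourier expansion as $g=\sum_U\hat g(U)\chi_U$, where $U$ ranges over sets of bits and $\chi_U$ is their $\pm1$ parity. Bonami's inequality \cite{bonami} states that, for $1\le\omega\le2$,
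\[
\sum_U(\omega-1)^{|U|}\hat g(U)^2\le(\E|g|^\omega)^{2/\omega}.
\]
Call $U$ \textit{heavy} if $|U|\le D$ and $|\hat g(U)|>4^{-D}\|g\|$. There are at most $(16p)^D$ heavy sets. Call a choice \textit{influential} for $g$ if it owns a bit of a heavy set. The number of influential choices is at most $D(16p)^D\le(32p)^D$.

The number of ordinary plans in which fewer than $\gamma t$ choices are non-influential for $g$ is therefore at most
\[
2^t\,(32p)^{Dt}\,2^{s\gamma t}\le2^{t+2\gamma p},
\]
by the definition of $R$. Summed over all kept pairs, this excludes at most $24\cdot2^{t+(1-2\gamma)p}$ of the $2^{p-o(p)}$ ordinary plans. Fix an ordinary plan $a$ that is not excluded.

\textit{Conditioning.} Again let $g$ belong to a kept pair. Let $J$ be the set of blocks $i$ for which $a_i$ is non-influential for $g$, so that $|J|\ge\gamma t$. The choices of $a$ own at most $D$ bits. The expectation of $g$ given these bits is the sum of $\hat g(U)\chi_U$ over their at most $2^D$ subsets $U$.

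The terms that are not heavy total at most $2^{-D}\|g\|$ in absolute value. The heavy terms depend only on $(\xi(a_i))_{i\notin J}$. By Lemma~\ref{lemma:local}, their expectation given $v(a,\xi)=v$ depends only on the coordinates $v_r$ with $T_r\cap J=\emptyset$. By Lemma~\ref{lemma:sets}(c) there are fewer than $k$ such coordinates. Every assignment to them extends to an odd vector, so this expectation defines a function of those coordinates on all of $\F_2^R$.

For an arbitrary pair $f$, let $h_f$ be the signed sum of these functions along its path of kept pairs. It depends on at most $k^2$ coordinates, and its error at every odd $v$ is at most $k2^{-D}\|g_f\|$. Now apply (\ref{eqn:holder}).
\end{proof}

\subsection{The Integrality Gap}

No labeling gives $v(a,\xi)=0$, but the functions $h_f$ are defined there. Evaluating them at this point yields the main result.

\begin{theorem}
\label{thm:gap}
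For every $\epsilon\in(0,1/2]$ there is a constant $K_\epsilon$ such that, for all sufficiently large $p$, some BIDM instance with $p$ interdependencies and at most $2^{\epsilon p}$ arcs has the following property. For every surrogate with at most $2^{(1-\epsilon)p}$ interdependencies, on a network of any size, there is a $0/1$ cost vector $c$ with
\[
\opt(c)=1\qquad\text{and}\qquad\val(c)\le K_\epsilon\frac{\log^3p}{p}.
\]
\end{theorem}

\begin{proof}
Use the instance above, take $a$ and $h_f$ from Lemma~\ref{lemma:junta}, and define
\[
F(v)=\sum_f\lambda_f^ah_f(v)-|v|+1\qquad(v\in\F_2^R).
\]
The first relation in (\ref{eqn:parity}) gives $|F(v)|\le\eta$ for all odd $v$. Also, $\hat F(Y)=0$ for every $Y\subseteq[R]$ with $|Y|>k^2$.

The average of $F\chi_Y$ over the odd vectors equals $\hat F(Y)-\hat F([R]\setminus Y)$. Since $R>2k^2$, the second coefficient vanishes whenever $|Y|\le k^2$. Thus every Fourier coefficient of $F$ is at most $\eta$ in absolute value, and $|F(0)|\le2^R\eta$. It follows that
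\begin{equation}
\label{eqn:zero}
\sum_f\lambda_f^a(h_f(0))_-\ge-\sum_f\lambda_f^ah_f(0)\ge1-2^R\eta.
\end{equation}

Next condition the second relation in (\ref{eqn:parity}) on $v(a,\xi)=\mathbf 1_r$. Jensen's inequality and Lemma~\ref{lemma:junta} give
\begin{equation}
\label{eqn:unit}
\sum_f\lambda_f^a(h_f(\mathbf 1_r))_-\le1-\nu+\eta\qquad\text{for all }r\in[R].
\end{equation}
For each $f$ we have $h_f(\mathbf 1_r)=h_f(0)$ for all but at most $k^2$ values of $r$. Averaging (\ref{eqn:unit}) over $r$ and using (\ref{eqn:zero}), we obtain
\[
(1-k^2/R)(1-2^R\eta)\le1-\nu+\eta.
\]
Since $\eta=4k(R+1)2^{-tR}$, this implies $\nu\le k^2/R+(2^R+1)\eta\le(k^2+1)/R$. Take $c=c_\xi$ for a labeling that attains $\nu$, and recall that $R=\Theta(p/\log^3p)$.
\end{proof}

\begin{corollary}
\label{cor:base}
For all constants $\delta\in(0,1)$, $\rho\ge1$ and $A\ge1$, and all sufficiently large $p$, some BIDM instance with $p$ interdependencies and $n$ arcs has no surrogate with gap at most $\rho$ and $q\le2^{(1-\delta)p}n^A$.
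\end{corollary}

This follows from Theorem~\ref{thm:gap} with $\epsilon=\delta/(A+1)$. In particular the base $2$ in Proposition~\ref{prop:upper} cannot be lowered.

\section{Exact Surrogates for Small Networks}
\label{sec:exact}

The networks of Section~\ref{sec:gap} are much smaller than the lower bound, but they are still exponential in $p$. In this section we obtain polynomial size at the price of requiring exactness. The argument combines a sunflower-type step, in the spirit of Razborov~1985 \cite{razborov}, with the blocking set method that Bodwin and Patel~2019 \cite{bp} and Petruschka et al.~2024 \cite{pst} developed for fault-tolerant spanners.

\begin{theorem}
\label{thm:exact}
For every $\epsilon\in(0,1/2]$ and all sufficiently large $p$, there is a BIDM instance with $p$ interdependencies and $p^{O(1/\epsilon^3)}$ arcs for which every exact surrogate, on a network of any size, has more than $2^{(1-\epsilon)p}$ interdependencies.
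\end{theorem}

\begin{proof}
Let $\ell$ be the least even integer at least $4/\epsilon$. Let $s$ be the least even integer at least $\ell(\ell+1)\log_2p$, and let $t=\lfloor p/s\rfloor$. Take the two-layer network whose sets $T_r$ are all the $\ell$-subsets of $[t]$. It has at most $(t2^s)^\ell$ customers, so $n=p^{O(\ell^3)}$. Suppose that it has an exact surrogate with $q\le2^{(1-\epsilon)p}$, and apply Lemma~\ref{lemma:paths}. Then $N\le8\cdot2^{(1-\epsilon)p}\le2^p$.

\textit{Costs.} Let $\Omega$ be the set of ordinary choices, and view each plan as a set of $t$ choices. The polynomial $\phi(y)=(y-1)(y-2)\cdots(y-\ell)$ is nonnegative on the integers because $\ell$ is even. For $B\subseteq\Omega$, the function $a\mapsto\phi(|a\cap(B\cup\{o_1\})|)$ expands into terms that each depend on at most $\ell$ blocks. It therefore equals $c'z^a$ for some real vector $c$. Adding one constant to all entries gives a vector $c_B\ge0$ and changes the cost of every plan by the same amount.

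Since $\phi(1)=0$, the reference plan is optimal for $c_B$. By exactness, the right side of (\ref{eqn:neg}) is zero. For an ordinary plan $a$, the terms of (\ref{eqn:sum}) are thus nonnegative and sum to $\phi(|a\cap B|)$. Consequently:
\begin{enumerate}
\item[(i)] If $1\le|a\cap B|\le\ell$, then $g_f(c_B)=0$ for every $f$ with $\lambda_f^a>0$.
\item[(ii)] If $a\cap B=\emptyset$, then $g_f(c_B)\ne0$ for some $f$ with $\lambda_f^a>0$.
\end{enumerate}

For each ordinary plan $a$, let $B_a$ contain each element of $\Omega\setminus a$ independently with probability $1/(t+1)$. By (ii) there is a pair $f(a)$ with $\lambda_{f(a)}^a>0$ and
\begin{equation}
\label{eqn:cut}
\Pr\big[g_{f(a)}(c_{B_a})\ne0\big]\ge N^{-2}.
\end{equation}
Form an undirected multigraph $\Gamma$ on $W$ with one edge $f(a)$, labeled $a$, for each ordinary plan $a$.

\textit{Blocking the short cycles.} Fix $a$. A \textit{detour} is a path of at most $\ell$ other edges of $\Gamma$ joining the ends of $f(a)$. For a detour $P$, let $U(P)$ be the union of the nonempty sets $\tilde a\setminus a$ over its labels $\tilde a$. Then $1\le|U(P)|\le\ell t$.

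Select one element from each of these sets, obtaining a set $H$ of size at most $\ell$. If $B_a\cap U(P)=H$, then (i) applies to every label of $P$. In that case $w_{c_{B_a}}$ is constant along $P$, so $g_{f(a)}(c_{B_a})=0$. This event has probability at least
\[
(t+1)^{-\ell}\Big(\frac{t}{t+1}\Big)^{\ell t}\ge\theta:=(3(t+1))^{-\ell}.
\]

Take a maximal family of detours whose sets $U(P)$ are pairwise disjoint. Their events are independent, so by (\ref{eqn:cut}) the family has at most $2\ln N/\theta\le2p/\theta$ members. Let $X_a\subseteq\Omega\setminus a$ be the union of their sets. Then $|X_a|\le tL$, where $L=2\ell p/\theta$. By maximality, $X_a$ meets $U(P)$ for every detour $P$.

\textit{Counting.} Let $S$ contain each element of $\Omega$ independently with probability $1/(L+1)$. Retain the edge labeled $a$ if $a\subseteq S$ and $X_a\cap S=\emptyset$. Each edge is retained with probability at least
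\[
(L+1)^{-t}\Big(\frac{L}{L+1}\Big)^{tL}\ge(3(L+1))^{-t}\ge p^{-(\ell+1)t}\ge2^{-p/\ell}.
\]
The second inequality holds for large $p$ because $t=o(p)$, and the third follows from the choice of $s$.

The retained edges contain no cycle of length at most $\ell$. Indeed, if the edge labeled $a$ lay on one, the rest of the cycle would be a detour $P$ with $U(P)\subseteq S$, and $X_a$ would meet $S$. Taking expectations in the Moore bound gives
\[
2^{p-o(p)}\,2^{-p/\ell}\le2N^{1+2/\ell}\le2N\,2^{2p/\ell}.
\]
Hence $N\ge2^{(1-3/\ell)p-o(p)}\ge2^{(1-3\epsilon/4)p-o(p)}$, which contradicts $N\le8\cdot2^{(1-\epsilon)p}$ for large $p$.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

Linear input dependence can reproduce binary input dependence exactly with $O(n2^p)$ interdependencies. For relaxations fixed before the costs are known, we have shown that the exponent cannot be improved by enlarging the network, by tuning the coefficients, or by accepting any constant gap. These are worst-case statements and are consistent with the small errors that \cite{kr} observed on random networks. The proofs use only that the side constraints have at most $q$ slack variables and together involve at most $2q$ arcs, so they apply to any linear side constraints within those limits.

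Two questions remain. We have not proved that the gap of Theorem~\ref{thm:gap} and the polynomial size of Theorem~\ref{thm:exact} can be achieved by the same instance. We also do not know whether the gap $\Omega(p/\log^3p)$ can be raised to a superpolynomial function of $p$ when the size of the surrogate's network is unrestricted.

\end{document}
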